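# Minimax Optimality of the Honeycomb in Adversarial Area Coverage with Narrow or Wide Risk, on Tori and Large Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum coverage game of Zheng, Pirani and Spinello, in which $M$ ordinary agents minimize a quadratic coverage cost and $N$ adversaries position Gaussian risk fields to maximize it. Let $\sigma$ be the spread of the risk in units of the agent spacing. We prove that there are absolute constants $0<\sigma_0<\sigma_1$ such that three statements hold whenever $\sigma<\sigma_0$ or $\sigma>\sigma_1$. First, on a flat torus no deployment has a lower worst-case cost than the honeycomb, and only the honeycomb attains this cost. Second, the same cost is the limiting minimax value in convex regions as $M\to\infty$, and optimal deployments become hexagonal. Third, on a compatible torus, the honeycomb with one adversary at each cell vertex is stable under gradient descent-ascent below an explicit gain ratio and unstable above it. For every fixed $\sigma$ we also show that large convex regions admit no pure Nash equilibrium, whatever the number of adversaries. Optimality for $\sigma_0\le\sigma\le\sigma_1$ is left open.

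## 1 Introduction

Coverage control distributes a team of mobile sensors so that likely events occur close to some sensor. For a fixed risk density, Lloyd's law drives the team to a centroidal Voronoi tessellation [2]. For uniform risk, the best pattern for a large team is the honeycomb, by Fejes Tóth's moment theorem [3]. Stability versions and extensions of that theorem appear in [5–7]. By Kershner's theorem [4], the honeycomb is also best when the cost is the largest distance to a sensor.

Zheng, Pirani and Spinello [1] let a second team generate the risk, each adversary carrying a Gaussian field. For one agent and one adversary on an interval, they found a condition for a local Nash equilibrium and a Hopf threshold for the ratio of the control gains. For larger teams they examined both questions by simulation. This leaves open which planar deployment is safest against adversaries who can observe it, what it guarantees, and which gains hold it in place.

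The first two questions ask for the point set that minimizes the maximum of the Gaussian average of its squared distance function. Kershner's and Fejes Tóth's theorems are the limits of zero and infinite spread, and neither identifies the optimum at a positive finite spread. The closest work we know concerns sums of Gaussians centered at the points. Their minimum is maximized by the triangular lattice among planar lattices [9], and by equal spacing on a circle when there are enough points [10]. The recent proof of universal optimality [11] treats all planar configurations, but for averaged pair energies. The present cost is a worst case of a nearest-point interaction, so these results do not apply to it. On the dynamical side, sufficient timescale separation stabilizes strict local minimax points of a smooth game [12, 13], once such points have been found.

The contributions of this paper are the following. We call the risk *narrow or wide* if its spread, divided by the agent spacing, lies outside a fixed interval $[\sigma_0,\sigma_1]$. The endpoints are absolute constants, which we do not compute.

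- For narrow or wide risk, we prove that the honeycomb is the unique minimax deployment among all periodic configurations of given density. The excess cost of any other deployment controls its mean square strain, uniformly in the number of agents (Theorem 1).

- For narrow or wide risk, we determine the limiting minimax value and the shape of optimal deployments in large convex regions. For every spread, we show that the upper and lower values of the game stay apart (Theorem 2).

- On compatible tori, we give an explicit gain ratio above which the honeycomb is unstable, and we construct periodic chase-evasion motions just above it. For narrow or wide risk, we prove stability below this ratio (Theorem 3). In contrast with the one-on-one game, instability occurs when the ordinary agents are too fast.

## 2 Problem Formulation

The workspace $\Omega$ is a planar convex body or a flat torus $\mathbb R^2/\Gamma$. The ordinary agents occupy distinct points $P=(p_1,\dots,p_M)$, and the adversaries occupy $S=(s_1,\dots,s_N)$. Put
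$$d_P(q)=\min_i|q-p_i|,\qquad \phi_\sigma(q)=\frac{e^{-|q|^2/2\sigma^2}}{2\pi\sigma^2}.$$
The payoff of [1] is
$$\mathcal H(P,S)=\sum_{j=1}^NG_P(s_j),\qquad G_P(s)=\int_\Omega d_P(q)^2\phi_\sigma(q-s)\,dq. \tag{1}$$
On a torus we identify configurations with their periodic lifts and use the periodized Gaussian, so that $G_P=\phi_\sigma*d_P^2$ on $\mathbb R^2$.

The upper and lower values per adversary are
$$\overline V=\inf_P\max_sG_P(s),\qquad \underline V_N=\frac1N\max_S\inf_P\mathcal H(P,S).$$
The upper value is what the ordinary agents can guarantee when their positions are observed. It does not depend on $N$. A pure Nash equilibrium requires $\overline V=\underline V_N$.

Let $m_i$ be the mass of the $i$-th Voronoi cell under the risk density $\bar\phi=\sum_j\phi_\sigma(\cdot-s_j)$. In gradient form, the centroid-seeking controllers of [1] are
$$\dot p_i=-\frac{k_p}{2m_i}\frac{\partial\mathcal H}{\partial p_i},\qquad \dot s_j=k_s\sigma^2\frac{\nabla G_P(s_j)}{G_P(s_j)},\qquad \gamma=\frac{k_p}{k_s}. \tag{2}$$

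Let $\Lambda$ be the lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$. A *honeycomb* is a congruent copy of $\Lambda$, and its Voronoi cells are regular hexagons. Let $T_0$ be the triangle spanned by the two generators, and let $h_0$ be its center. The cell vertices $\pm h_0+\Lambda$ are called *holes*.

We choose the unit of length so that
$$|\Omega|=M\sqrt3/2. \tag{3}$$
The agents then have the same density as $\Lambda$, and $\sigma$ is measured in agent spacings. Define
$$g=g(\sigma)=(\phi_\sigma*d_\Lambda^2)(h_0),\qquad g_\infty=\frac5{36}.$$
Here $g_\infty$ is the mean of $d_\Lambda^2$. We have $g\le1/3$, and $g\to1/3$ as $\sigma\to0$. Fourier expansion gives $g=g_\infty+O(e^{-c\sigma^2})$ for $\sigma\ge1$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Best Responses and Optimal Deployment

### 3.1 Best Response to the Honeycomb

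The first lemma is an analogue of Baernstein's theorem on the hexagonal heat kernel [14]. It uses a monotonicity property of heat flow known from the theory of lip domains [15].

**Lemma 1.** *For every $\sigma>0$, the function $G_\Lambda=\phi_\sigma*d_\Lambda^2$ attains its maximum $g>g_\infty$ at the holes, where its Hessian is $-\kappa I$ with $\kappa>0$. It increases from a lattice point to the midpoint of each adjacent edge. Its only critical points are lattice points, edge midpoints and holes.*

*Proof.* The function $U=\phi_{\sqrt t}*d_\Lambda^2$ solves $\partial_tU=\frac12\Delta U$. It is even across each side of the triangle $F$ with vertices $0$, $(1/2,0)$ and $h_0$, whose reflections tile the plane. For $Y=(\min\{U_x,0\},\min\{U_y,0\})$, integration by parts gives
$$\frac d{dt}\int_F|Y|^2\le\int_{\partial F}Y\cdot\partial_n\nabla U .$$
Each side has a unit tangent $\nu$ with nonnegative coordinates. On that side $\nabla U=U_\nu\nu$, so $Y=\min\{U_\nu,0\}\nu$. Also $\partial_nU_\nu=0$ there, so the boundary term vanishes.

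As $t\to0$, $\nabla U\to2(x,y)$ boundedly in the interior of $F$. Hence $Y\equiv0$, that is, $U_x,U_y\ge0$ on $F$, and the maximum is at $h_0$. For each side, $U_\nu$ is even across that side. The strong maximum principle makes it positive in the interior of the union of $F$ and its mirror image. Thus only vertices of $F$ can be critical.

By threefold symmetry, the Hessian at $h_0$ is $-\kappa I$ with $\kappa\ge0$. The union of $F$ and its reflection in $x=1/2$ contains a sector of radius $1/4$ and angle $2\pi/3$ at $h_0$. On this sector $U_y\ge0$, and the initial value $2y$ is bounded away from zero.

By comparison, at each time $U_y$ dominates a positive multiple of the sector's first Dirichlet eigenfunction. At distance $r$ from $h_0$ along the bisector, that eigenfunction has order $r^{3/2}$. If $\kappa=0$, then $U_y=O(r^2)$, a contradiction. Finally, $G_\Lambda$ is nonconstant with mean $g_\infty$, so $g>g_\infty$. ∎

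### 3.2 Strain of a Deployment

For the rest of this section, $\Omega$ is any torus satisfying (3). Fix a periodic Delaunay triangulation of $P$. Modulo $\Gamma$, it has $2M$ triangles and $6M$ oriented edges, called *darts*. Every point is joined by an edge to each of its nearest neighbors.

A dart $e$ has length $\ell_e$ and a triangle $T_e$ on its left. Define
$$\lambda_e=\min\{\ell_e-1,1\},\qquad D_T=\sum_{e:\,T_e=T}\lambda_e^2,\qquad D=\sum_TD_T\le6M.$$
The total strain $D$ vanishes exactly when $P$ is a honeycomb.

We need the moment theorem with a quadratic remainder. The proof applies the tangent-plane method of Fejes Tóth and Gruber [3, 5] to one dart at a time.

**Lemma 2.** $\displaystyle\int_\Omega(d_P^2-g_\infty)\ge cD$.

*Proof.* Join the tail of $e$ to the dual Voronoi edge. The resulting triangles, some possibly degenerate, tile $\Omega$. Let such a triangle have area $v$, base $b$, apex angle $\theta$, and second moment $I$ about the apex. For $\theta>0$, elementary geometry gives
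$$I=v^2\cot\theta+\frac{vb^2}6,\qquad b^2\ge4v\tan\frac\theta2,\qquad \ell_e=\frac{4v}b .$$
Let $f(\theta)=3\sin\theta/(2+\cos\theta)$, and let $\bar f$ be its tangent line at $\pi/3$. Since
$$f''=-\frac{6\sin\theta\,(1-\cos\theta)}{(2+\cos\theta)^3},$$
we have $\bar f-f\ge c(\theta-\pi/3)^2$ on $[0,\pi]$.

Put $E_e=I-2g_\infty v+g_\infty^2\bar f(\theta)$. The angles average $\pi/3$, and $6Mg_\infty f(\pi/3)=|\Omega|$. Therefore $\sum_eE_e=\int_\Omega(d_P^2-g_\infty)$.

If $\theta=0$, then $E_e$ is a positive constant. Otherwise it is a sum of three nonnegative terms:
$$E_e=\frac v6\Big(b^2-4v\tan\frac\theta2\Big)+\frac{(v-g_\infty f)^2}f+g_\infty^2(\bar f-f).$$
Suppose $E_e$ is small, and read the terms from right to left. They show that $\theta$, $v$ and $b$ are within $C\sqrt{E_e}$ of $\pi/3$, $\sqrt3/12$ and $1/\sqrt3$. Hence $|\ell_e-1|\le C\sqrt{E_e}$. In all cases $E_e\ge c\lambda_e^2$. ∎

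Call a triangle *regular* if every dart leaving one of its vertices has $|\lambda_e|\le1/100$. Call $e$ regular if $T_e$ is. At most $10^4D$ darts violate this bound, and at most seven triangles whose sides satisfy it can share a vertex. So there are at most $CD$ irregular triangles.

Let $s_T$ and $R_T$ be the circumcenter and circumradius of $T$. Put $a_T=|T|/|T_0|-1$, so that $\sum_Ta_T=0$.

For a regular dart $e$, let $\iota_e$ be the orientation-preserving isometry that sends $h_0$ to $s_{T_e}$ and the direction $(1,0)$ to the direction of $e$. We compare $P$ with $\Lambda$ in this frame through
$$\Theta_e(q)=d_P(\iota_eq)^2-d_\Lambda(q)^2,\qquad \|\Theta\|=\int_{\mathbb R^2}\frac{|\Theta(q)|}{(1+|q|)^{11}}\,dq .$$

**Lemma 3.** *Suppose that all $R_T\le R$, where $R\ge1$. With sums taken over regular darts:*

*(a) $|\sum_e\lambda_{\omega e}|\le CR^2D$ for every permutation $\omega$ of the set of all darts;*

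*(b) $\sum_e\|\Theta_e\|^2\le CD$;*

*(c) $\|\sum_e\Theta_e\|\le CR^2D$.*

The proof is in Appendix A. The essential statement is (c). Each $\Theta_e$ is of first order in the strain, but their sum is of second order, even when $P$ has defects. The idea of resumming long-range terms against nearest-neighbor strains comes from Theil's work on pair potentials [8].

### 3.3 Minimax Optimality

**Theorem 1.** *There are absolute constants $0<\sigma_0<\sigma_1$ and $c>0$ with the following property. Let $\sigma<\sigma_0$ or $\sigma>\sigma_1$. For every $M$, every flat torus satisfying (3), and every deployment $P$,*
$$\max_sG_P(s)\ge g(\sigma)+c\,\frac DM. \tag{4}$$
*In particular, if $\Gamma\subset\Lambda$, then $\overline V=g(\sigma)$, and the minimax deployments are exactly the $\Gamma$-periodic honeycombs.*

*Proof.* The last statement follows from (4) and Lemma 1. Put $u=\max G_P-g$. Since $D\le6M$, we may assume $u\le1$. As $d_P$ is 1-Lipschitz, Minkowski's inequality gives
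$$|\sqrt{G_P}-d_P|\le\sqrt2\,\sigma. \tag{5}$$
Thus Lemma 3 applies with $R=2+2\sigma$.

**Narrow risk.** Let $\sigma\le1$. We test $G_P$ at the circumcenters. For a triangle with sides $\ell_1,\ell_2,\ell_3$, put $z_T=\frac13\sum\ell_i^2-1$. The inequalities of Leibniz, Cauchy–Schwarz and Hadwiger–Finsler give, respectively,
$$R_T^2-\frac13\ge\frac{z_T}3,\qquad \sum\ell_i-3\le\frac32z_T,\qquad z_T-a_T\ge\frac13\sum_{i<j}(\ell_i-\ell_j)^2. \tag{6}$$
We claim that
$$(1+a_T)z_T-a_T=a_T^2+(1+a_T)(z_T-a_T)\ge cD_T. \tag{7}$$
This is clear if $|a_T|\ge1/2$ or $z_T-a_T\ge1/4$, because $D_T\le3$. Otherwise, each $\ell_i$ is within $\sqrt{3(z_T-a_T)}$ of $\sqrt{1+z_T}$. Then $(\ell_i-1)^2\le C(a_T^2+z_T-a_T)$, which proves (7).

Let $e$ be regular and $T=T_e$. Any point within $1/5$ of the circumcircle of $T$ is within $0.9$ of a vertex. The nearest neighbors of the vertices are at distance at least $0.99$, so no other agent lies that close to the circle. For $|y|\le1/10$ it follows that
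$$d_P(s_T+y)^2=R_T^2+|y|^2-2\max_{p\in T}\,y\cdot(p-s_T).$$
By Cauchy's perimeter formula, the angular mean of the maximum is $|y|\sum\ell_i/2\pi$. The same formulas hold for $\Lambda$ at $h_0$. Setting $\mu_k=\int_{|y|\le1/10}|y|^k\phi_\sigma(y)\,dy$, we obtain
$$G_P(s_T)-g=\mu_0\Big(R_T^2-\frac13\Big)-\frac{\mu_1}\pi\Big(\sum\ell_i-3\Big)+\Phi(\Theta_e),$$
where
$$\Phi(\Theta)=\int_{|q-h_0|>1/10}\Theta(q)\phi_\sigma(q-h_0)\,dq,\qquad |\Phi(\Theta)|\le C\sigma\|\Theta\|.$$
By (6),
$$u\ge G_P(s_T)-g\ge\mu z_T+\Phi(\Theta_e),\qquad \mu=\frac{\mu_0}3-\frac{3\mu_1}{2\pi}=\frac13+O(\sigma). \tag{8}$$
For an irregular dart, (5), (6) and the bound $R_T\le4$ give $u\ge\mu z_T-C\sigma$.

Multiply the inequality for each dart by $1+a_{T_e}\in(0,C]$ and sum. For small $\sigma$, (7) and $\sum a_T=0$ give
$$6Mu\ge cD-C\sigma D+\Phi\Big(\sum_{e\text{ regular}}\Theta_e\Big)+\sum_{e\text{ regular}}a_{T_e}\Phi(\Theta_e).$$
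On regular triangles, $a_T^2\le CD_T$. By Lemma 3(b), (c) and Cauchy–Schwarz, the last two terms are $O(\sigma D)$. This proves (4) for small $\sigma$.

**Wide risk.** Let $\sigma\ge1$. Write $\varepsilon$ for any bound of the form $Ce^{-c\sigma^2}$. Such bounds absorb powers of $\sigma$ and $R$. We test $G_P$ on a rigid copy of the holes attached to each regular dart.

Poisson summation gives, for $\rho\ge1/2$,
$$\vartheta_\rho:=|T_0|\sum_{h\text{ hole}}\phi_\rho(\cdot-h)=1+O(e^{-c\rho^2}).$$
Similarly, $\phi_{\sqrt2\sigma}*d_\Lambda^2=g_\infty+\chi$ with $\|\chi\|_{C^2}\le\varepsilon$. By symmetry, $\int_{T_0}\chi=0$. Put $\widetilde G=\phi_{\sqrt2\sigma}*d_P^2=\phi_\sigma*G_P$.

For every regular $e$ and every hole $h$,
$$u\ge G_P(\iota_eh)-g=(\phi_\sigma*\Theta_e)(h).$$
Multiply by $|T_0|\phi_\sigma(\zeta-h)$, sum over $h$, and use the identity
$$\phi_\sigma(\zeta-h)\phi_\sigma(q-h)=\phi_{\sqrt2\sigma}(q-\zeta)\,\phi_{\sigma/\sqrt2}\Big(\frac{q+\zeta}2-h\Big).$$
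The result is
$$u\,\vartheta_\sigma(\zeta)\ge\widetilde G(\iota_e\zeta)-g_\infty-\chi(\zeta)+\Phi_\zeta(\Theta_e), \tag{9}$$
where
$$\Phi_\zeta(\Theta)=\int\Theta(q)\,\phi_{\sqrt2\sigma}(q-\zeta)\Big[\vartheta_{\sigma/\sqrt2}\Big(\frac{q+\zeta}2\Big)-1\Big]dq .$$
For $|\zeta|\le2$ we have $|\Phi_\zeta(\Theta)|\le\varepsilon\|\Theta\|$.

Integrate (9) over $\zeta\in T_e'=\iota_e^{-1}T_e$ and sum over regular darts. We estimate the last two terms.

The vertices of $T'_e$ are fixed smooth functions of the three strains of $T_e$, and $T'_e=T_0$ at zero strain. Hence $\int_{T'_e}\chi$ is a fixed linear form in these strains, with coefficients $O(\varepsilon)$, plus $O(\varepsilon D_{T_e})$. By Lemma 3(a), these integrals sum to $O(\varepsilon D)$.

The symmetric difference of $T_e'$ and $T_0$ has area at most $C\sqrt{D_{T_e}}$. By Lemma 3(b), (c),
$$\sum_e\int_{T'_e}\Phi_\zeta(\Theta_e)\,d\zeta=\int_{T_0}\Phi_\zeta\Big(\sum_e\Theta_e\Big)d\zeta+O\Big(\varepsilon\sum_e\sqrt{D_{T_e}}\,\|\Theta_e\|\Big)=O(\varepsilon D).$$
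Let $\Omega_r$ be the union of the regular triangles. Each was counted three times, so
$$(1+O(\varepsilon))\,|\Omega_r|\,u\ge\int_{\Omega_r}(\widetilde G-g_\infty)-\varepsilon D .$$

The remaining area is at most $CR^2D$. There we use
$$u\ge\widetilde G-g\ge\widetilde G-g_\infty-\varepsilon .$$
Add the two contributions. Since $\widetilde G$ and $d_P^2$ have the same integral over $\Omega$, Lemma 2 gives
$$(1+O(\varepsilon))\,|\Omega|\,u\ge(c-\varepsilon)D.$$
This proves (4) for large $\sigma$. ∎

**Remark 1.** If the physical workspace and the physical spread are fixed, the normalized spread $\sigma$ grows like $\sqrt M$. Inequality (4) therefore holds for every physical spread once the team is large enough.

## 4 Nash Equilibria and Bifurcation Analysis

### 4.1 Values of the Game in a Convex Region

**Theorem 2.** *Fix a planar convex body and $\sigma>0$. Let $\Omega$ be the dilate of the body that satisfies (3), and let $M\to\infty$.*

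*(i) If $\sigma<\sigma_0$ or $\sigma>\sigma_1$, then $\overline V\to g(\sigma)$. In that case, for any deployments with $\max G_P\to g(\sigma)$, all but $o(M)$ Voronoi cells are within Hausdorff distance $o(1)$ of a regular hexagon of inradius $1/2$ centered at the agent.*

*(ii) For every $\sigma$,*
$$\liminf\overline V>\frac5{36}\ge\limsup\,\sup_N\underline V_N .$$
*Hence, for all large $M$, there is no pure Nash equilibrium for any $N$. If $N/M\to\infty$, then $\underline V_N\to5/36$.*

*Proof.* **Upper bounds.** Fix $\rho>1$. For large $M$ and any $z$, at most $M$ points of $\rho\Lambda+z$ lie within distance $\rho$ of $\Omega$. Project them onto $\Omega$ and add further agents arbitrarily. The resulting deployment has $d_P\le d_{\rho\Lambda+z}$ on $\Omega$.

Lemma 1 gives $\overline V\le\rho^2g(\sigma/\rho)$. Averaging over $z$ gives $\underline V_N\le\rho^2g_\infty$ for every $N$. Now let $\rho\to1$.

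**Passage to a torus.** Take deployments with $\max G_P$ bounded. Let $\Omega^{w}$ be the set of points at distance at least $w$ from the complement of $\Omega$, and put $w=M^{1/4}$. Choose a period rhombus $Q$ of $k\Lambda$ that contains $\Omega$ in its interior, with $k=O(\sqrt M)$. Let $P'$ be the periodic extension of
$$P\cup\big((\Lambda\cap Q)\setminus\Omega^{w}\big).$$
It has $k^2+o(M)$ points per period, so a dilation by $1+o(1)$ restores (3). We suppress this dilation, since $g$ is continuous and the range of $\sigma$ in Theorem 1 is open.

On $\Omega^1$ we have $G_P\ge(d_P-1)_+^2\int_{|y|\le1}\phi_\sigma$. Thus $d_{P'}$ is bounded uniformly in $M$. The Gaussian tails then give, uniformly,
$$\begin{aligned}G_{P'}&\le G_P+o(1)&&\text{on }\Omega^{w/2},\\ G_{P'}&\le G_\Lambda+o(1)&&\text{on }Q\setminus\Omega^{w/2},\\ G_{P'}&=G_P+o(1)&&\text{on }\Omega^{2w}.\end{aligned} \tag{10}$$

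Suppose that the strain of $P'$ is $D=o(M)$. Then irregular triangles have total area $o(M)$, so at least $cM$ regular triangles have their circumcenter in $\Omega^{2w}$. By Lemma 3(b), one of their darts has $\|\Theta_e\|=o(1)$. At its circumcenter, $G_P=g+o(1)$. We have shown that
$$D=o(M)\quad\Longrightarrow\quad\max G_P\ge g-o(1). \tag{11}$$

**Proof of (i).** If $\max G_P\le g+o(1)$, then (10) and Theorem 1 give $D=o(M)$. Together with (11) and the upper bound, this proves $\overline V\to g$.

Moreover, at all but $o(M)$ points of $P'$, every incident triangle has sides $1+o(1)$. Such a point has six incident triangles and a cell of the stated shape. These points are separated, so only $o(M)$ of them lie in $\Omega\setminus\Omega^{2w}$. For those in $\Omega^{2w}$, the cells of $P$ and $P'$ agree.

**Proof of (ii).** Suppose that $\max G_P\le g_\infty+o(1)$ along a subsequence. By (10), the mean of $G_{P'}$ is at most $g_\infty+o(1)$, and so is the mean of $d_{P'}^2$. Lemma 2 gives $D=o(M)$. Then (11) contradicts $g>g_\infty$.

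Finally, let $N/M\to\infty$. Place $(1-o(1))N$ adversaries on a square grid filling $\Omega$. The mesh tends to zero, so $\bar\phi\ge(1-o(1))N/|\Omega|$ on $\Omega^w$. For a fixed convex body $K$, the classical quantization formula (see [3] and [7, eqs. (6), (7), (10)]) states that
$$\min_{\#P\le M}\int_Kd_P^2\sim\frac5{18\sqrt3}\frac{|K|^2}M .$$
Applying it to slightly shrunken copies of the body and rescaling gives $\liminf\underline V_N\ge g_\infty$. ∎

**Remark 2.** For narrow or wide risk and $N/M\to\infty$, the ratio $\overline V/\underline V_N$ tends to $36g(\sigma)/5$. This factor is the cost of deploying first and being observed. It tends to $12/5$ as $\sigma\to0$ and to $1$ as $\sigma\to\infty$.

### 4.2 Bifurcation of the Full System

Let $\Gamma\subset\Lambda$ have index $M$, and let $N=2M$. Place the ordinary agents on $\Lambda$ and one adversary at each hole. By symmetry, this is an equilibrium of (2), and so are its translates.

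For displacements $\xi$ of the agents and $\eta$ of the adversaries, Lemma 1 shows that the Hessian of $\mathcal H$ has the form
$$\mathcal Q(\xi,\eta)=\xi^\top A\xi+2\eta^\top B\xi-\kappa|\eta|^2 .$$
We write $v$ both for a vector and for the constant displacement with that value. From now on, $\sigma_0$ is decreased and $\sigma_1$ is increased, if necessary, so that the next lemma holds. It is proved in Appendix B.

**Lemma 4.** *(a) For every $\sigma$, $A\succeq-2\kappa I$. Constant displacements satisfy $Av=-2\kappa v$, $Bv=\kappa v$ and $B^\top v=2\kappa v$.*

*(b) If $\sigma<\sigma_0$ or $\sigma>\sigma_1$, then $Z=\kappa A+B^\top B$ is positive semidefinite, and its kernel consists of the constant displacements.*

**Theorem 3.** *In this setting, define*
$$\gamma^*=\frac{2\sigma^2}{g(\sigma)}.$$

*(i) For every $\sigma$, the equilibrium is unstable if $\gamma>\gamma^*$.*

*(ii) Let $\sigma<\sigma_0$ or $\sigma>\sigma_1$, and let $\gamma<\gamma^*$. Then the equilibrium is stable, and every solution starting near it converges exponentially to one of its translates.*

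*(iii) For every $\sigma$ and every $\gamma$ with $\gamma^*<\gamma<2\sigma^2/G_\Lambda(1/2,0)$, there is a periodic solution in which both teams move with a common nonzero constant velocity. Along it, $\mathcal H/N=2\sigma^2/\gamma<g(\sigma)$.*

*Proof.* At the equilibrium, $m_i=2$. Put $\alpha=4/k_p$ and $\beta=g/(k_s\sigma^2)$, so that $\gamma<\gamma^*$ means $\alpha>2\beta$. The linearization of (2) is
$$\alpha\dot\xi=-A\xi-B^\top\eta,\qquad\beta\dot\eta=B\xi-\kappa\eta. \tag{12}$$

(i) By Lemma 4(a), pairs of constant displacements form an invariant subspace. On it, $\xi-\eta$ evolves with exponent $\kappa(2/\alpha-1/\beta)$. This is positive when $\gamma>\gamma^*$.

(ii) Eliminating $\eta$ from (12) gives
$$\alpha\beta\,\ddot\xi+(\alpha\kappa I+\beta A)\dot\xi+Z\xi=0. \tag{13}$$
The damping matrix is at least $\kappa(\alpha-2\beta)I\succ0$.

An eigenvector of (12) with $\xi=0$ has eigenvalue $-\kappa/\beta$. For any other eigenvector, pair (13) with $\xi$. The eigenvalue then solves a real quadratic equation whose two leading coefficients are positive and whose constant term is $\xi^*Z\xi\ge0$. So it has negative real part or is zero. By Lemma 4(b), the eigenvectors for zero are the common translations.

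A Jordan block at zero would give a solution $\xi=tv+\xi_0$ of (13) with $v\ne0$. Pairing with $v$ would yield $\kappa(\alpha-2\beta)|v|^2=0$, which is impossible.

Thus zero is semisimple, its eigenspace is tangent to the manifold of translates, and all other eigenvalues lie in the open left half-plane. The vector field is smooth near this manifold. These are the hypotheses of the principle of linearized stability for manifolds of equilibria [16], whose conclusion is (ii).

(iii) The level $L=2\sigma^2/\gamma$ lies strictly between $G_\Lambda(1/2,0)$ and $g$. By Lemma 1, the set $\{G_\Lambda\ge L\}\cap T_0$ is nonempty and avoids $\partial T_0$. Let $r$ be a rightmost point of it. Then $G_\Lambda(r)=L$, and $r$ is not critical. Hence $\nabla G_\Lambda(r)=(b,0)$ with $b\ne0$.

Let $\bar r$ be the reflection of $r$ in the horizontal axis. Place the agents on $\Lambda$ and the adversaries on $(r+\Lambda)\cup(\bar r+\Lambda)$. Every adversary has velocity $k_s\sigma^2(b,0)/L$.

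Periodicity gives $m_i=2$, and translation invariance of $\mathcal H$ gives $\partial\mathcal H/\partial p_i=-2(b,0)$. Every agent therefore has velocity $k_p(b,0)/2$. The two velocities agree by the choice of $L$, so the configuration translates rigidly. The motion is periodic because $(M,0)\in\Gamma$. ∎

**Remark 3.** The stable state in (ii) is a global minimax deployment. It is not even a local Nash equilibrium, since $A$ has the eigenvalue $-2\kappa$. The agents gain by sliding together toward the adversaries, and the state persists only if the adversaries regain the holes quickly enough. This explains why a large gain ratio is destabilizing here, although it stabilizes the one-on-one game of [1].

## 5 Conclusion

For narrow or wide risk, the honeycomb is the minimax deployment of the adversarial coverage game, exactly on compatible tori and asymptotically in convex regions. In the same range, its critical gain ratio on a compatible torus with one adversary per hole is $2\sigma^2/g(\sigma)$. For every fixed normalized spread, large convex regions have no pure Nash equilibrium.

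We expect Theorem 1 and Theorem 3(ii) to hold for $\sigma_0\le\sigma\le\sigma_1$ as well. Our estimates need a small parameter and do not prove this. The stability of the moving solutions in Theorem 3(iii) is also open.

## Appendix A: Proof of Lemma 3

We have
$$a_T=\frac23\sum_{e:\,T_e=T}\lambda_e+O(R^2D_T).$$
For small $D_T$ this is Taylor's formula, and otherwise it follows from $|T|\le\pi R^2$. Since $\sum a_T=0$, the sum of $\lambda_e$ over all darts is $O(R^2D)$. A permutation preserves this sum, and omitting the irregular darts changes it by at most $CD$. This proves (a).

Fix $r\ge1$, and let $B_r$ be the disk of radius $r$ about the origin. For a regular dart $e$, let $\epsilon_e$ be the largest $|\lambda_{e'}|$ among darts whose tail is within $C_0r$ of the tail of $e$. Here $C_0$ is a large absolute constant. Regular triangles have bounded diameter and area bounded below, so at most $Cr^2$ regular darts start within $C_0r$ of any point. Exchanging the order of summation gives
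$$\sum_{e\text{ regular}}\epsilon_e^2\le Cr^2D. \tag{14}$$

**Positions in terms of strains.** Consider two permutations of the darts: reversal, and passage to the next side of the left triangle. Each sends a dart to one that starts at its head. For every $x\in\Lambda\cap B_{r+3}$, fix a word $\omega_x$ of length at most $Cr$ in these two operations which, in $\Lambda$, takes the dart from $0$ to $(1,0)$ to a dart with tail $x$.

Apply the same word to $e$ in the lifted triangulation of $P$. Write the tail of $\omega_xe$ as $\iota_e(x+\xi_x)$. If $\epsilon_e\le1/100$, then by induction the path traced by the word stays in the ball that defines $\epsilon_e$. All sides of the triangles along it then have strain at most $\epsilon_e$ in absolute value.

The starting point of the path in the frame $\iota_e$, each edge length, and each turning angle are fixed smooth functions of the strains of one triangle. Summing the edge vectors expresses $\xi_x$ as a function of $O(r)$ strains $\lambda_{\omega e}$. This function depends only on the word. It vanishes at zero, and its first and second partial derivatives are $O(r)$. Therefore
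$$|\xi_x|\le Cr^2\epsilon_e,\qquad|\xi_x-L_x(e)|\le Cr^3\epsilon_e^2, \tag{15}$$
where
$$L_x(e)=\sum_\omega b_{x,\omega}\lambda_{\omega e},\qquad\sum_\omega|b_{x,\omega}|\le Cr^2.$$
The words $\omega$ and the vectors $b_{x,\omega}$ do not depend on $e$ or $P$. We use this formula to define $L_x(e)$ for every regular dart.

**Linearization of the distance.** Let $x(q)$ be the lattice point nearest to $q$, and put
$$\Theta'_e(q)=-2(q-x(q))\cdot L_{x(q)}(e),\qquad q\in B_r.$$

First suppose that $\epsilon_e\le c_0r^{-2}$, with $c_0$ so small that (15) applies and $\delta=Cr^2\epsilon_e\le1/10$. Every point of $\iota_e^{-1}P$ in $B_{r+1}$ is within $1/\sqrt3+1/10<0.99$ of some $x+\xi_x$. Its nearest neighbor is at distance at least $0.99$, so it equals $x+\xi_x$. Consequently
$$d_P(\iota_eq)=\min_x|q-x-\xi_x|\qquad\text{for }q\in B_r.$$
In particular, $\Theta_e$ and $\Theta'_e$ are $O(\delta)$ on $B_r$.

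The minimum is attained at $x(q)$ unless $q$ is within $C\delta$ of a Voronoi edge of $\Lambda$. The exceptional part of $B_r$ has area at most $Cr^2\delta$. Elsewhere, (15) gives $|\Theta_e-\Theta_e'|\le C(\delta^2+r^3\epsilon_e^2)$. Hence
$$\int_{B_r}|\Theta_e|\le Cr^6\epsilon_e,\qquad\int_{B_r}|\Theta_e-\Theta'_e|\le Cr^8\epsilon_e^2. \tag{16}$$
If $\epsilon_e>c_0r^{-2}$, then (16) follows from the trivial bound $|\Theta_e|+|\Theta_e'|\le Cr^2$ on $B_r$.

**Summation.** Every word acts as a permutation of the darts. So (a) gives $|\sum_eL_x(e)|\le Cr^2R^2D$. Combining this with (14) and (16), we obtain
$$\sum_e\Big(\int_{B_r}|\Theta_e|\Big)^2\le Cr^{14}D,\qquad\int_{B_r}\Big|\sum_e\Theta_e\Big|\le Cr^{10}R^2D.$$
Finally,
$$\|\Theta\|\le C\sum_{r=1,2,4,\dots}r^{-11}\int_{B_r}|\Theta|.$$
The first estimate and Minkowski's inequality give (b). The second estimate gives (c). ∎

## Appendix B: Proof of Lemma 4

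**Part (a).** For a lattice edge from $p_i$ to $p_j$, let $n=p_j-p_i$, let $t$ be its rotation by $\pi/2$, and put $\delta\xi=\xi_j-\xi_i$. The standard Hessian formula for the coverage cost [1, Appendices B and C] gives
$$\xi^\top A\xi=2\sum_im_i|\xi_i|^2-2\sum_{\text{edges}}\int\big((q-p_i)\cdot\xi_i-(q-p_j)\cdot\xi_j\big)^2\bar\phi\,dy .$$
Each integral runs over the dual Voronoi edge $q=(p_i+p_j)/2+yt$, where $y^2\le1/12$. On this edge $\bar\phi$ is even in $y$. The moments $W_k=\int y^k\bar\phi\,dy$ are the same for all edges, and $W_0>12W_2$.

Expand the square, and use $\sum nn^\top=3I$ over the six edges at a vertex. This gives
$$\xi^\top A\xi=(4-3W_0)|\xi|^2+\mathcal E(\xi),$$
where
$$\mathcal E(\xi)=\sum_{\text{edges}}\Big[\frac{W_0}2(n\cdot\delta\xi)^2-2W_2(t\cdot\delta\xi)^2\Big].$$
Translation invariance gives $Bv=\kappa v$ and $Av=-B^\top v$. There are twice as many holes as agents, so pairing with $v$ shows that $4-3W_0=-2\kappa$. The stated identities follow.

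On each lattice triangle, write the derivative of the affine interpolant of $\xi$ in complex form, as $z\mapsto az+b\bar z$. Then $n\cdot\delta\xi+i\,t\cdot\delta\xi=a+b\bar n^2$. Summing over the three sides gives
$$\sum(n\cdot\delta\xi)^2=3(\operatorname{Re}a)^2+\tfrac32|b|^2,\qquad\sum(t\cdot\delta\xi)^2=3(\operatorname{Im}a)^2+\tfrac32|b|^2 .$$
The Jacobian $|a|^2-|b|^2$ of a periodic map integrates to zero. Over the whole torus, therefore, $\sum(t\cdot\delta\xi)^2\le3\sum(n\cdot\delta\xi)^2$. It follows that
$$\mathcal E(\xi)\ge\frac{W_0-12W_2}8\sum_{\text{edges}}|\delta\xi|^2\ge0, \tag{17}$$
which proves (a).

**Part (b).** We have $Zv=0$ and $\xi^\top Z\xi=\kappa\max_\eta\mathcal Q(\xi,\eta)$. It suffices to find, for each nonconstant $\xi$, some $\eta$ with $\mathcal Q(\xi,\eta)>0$.

*Narrow risk.* Displace the agents by $\tau\xi$, with $\tau$ small, and put the adversaries at the circumcenters. All triangles are regular. The linear terms in the squared edge lengths telescope, so
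$$3\sum_Tz_T=\sum_e(\ell_e^2-1)=\tau^2\sum_e|\delta\xi|^2\ge D .$$
Sum the second inequality in (8) over all darts and apply Lemma 3(c). This gives
$$3(\mathcal H-2Mg)\ge(\mu-C\sigma)\,\tau^2\sum_e|\delta\xi|^2 .$$
The gradient of $\mathcal H$ vanishes at $\tau=0$. For small $\sigma$, it follows that $\mathcal Q(\xi,\eta)>0$, where $\eta$ is the velocity of the circumcenters.

*Wide risk.* As before, $\varepsilon$ denotes a bound $Ce^{-c\sigma^2}$. Poisson summation gives $W_0=4/3+O(\varepsilon)$ and $W_2=1/27+O(\varepsilon)$, so $\kappa\le\varepsilon$.

The matrix $Z$ commutes with lattice translations. Extending all forms as Hermitian forms, we need only treat $\xi_x=ve^{ik\cdot x}$ with $v\in\mathbb C^2$ and $|v|=1$. Here $k\ne0$ is shortest in its class modulo the reciprocal lattice $\Lambda^*$.

By (17), $\xi^*A\xi\ge M(c|k|^2-2\kappa)$. So $\eta=0$ suffices unless $|k|^2\le\varepsilon$. In that case take $\eta_h=ve^{ik\cdot h}$. Over the three edge directions,
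$$\sum(k\cdot n)^2=\tfrac32|k|^2,\qquad\sum(k\cdot n)^2|n\cdot v|^2=\tfrac38\big(|k|^2+2|k\cdot v|^2\big).$$
Substituting into the definition of $\mathcal E$ yields
$$\frac{\mathcal E(\xi)}M=\frac16|k|^2+\frac59|k\cdot v|^2+O(\varepsilon|k|^2). \tag{18}$$

The first variation of $d_P^2$ is $-2(q-x(q))\cdot\xi_{x(q)}$. The vector $B\xi$ is the gradient of its Gaussian convolution, evaluated at the holes. Let $V$ be the hexagonal cell of the origin. Fourier expansion gives
$$\frac{\eta^*B\xi}M=-4\sum_{K\in\Lambda^*}\cos(K\cdot h_0)\,\Psi(k+K),$$
where
$$\Psi(\omega)=e^{-\sigma^2|\omega|^2/2}\,\frac{\bar v\cdot\omega}{|V|}\int_V(v\cdot y)\sin(\omega\cdot y)\,dy .$$
The sum over $K\ne0$ is even in $k$, and its second derivatives are $O(\varepsilon)$ for $|k|\le1$. At $k=0$ it contributes $2\kappa$, because $Bv=\kappa v$ and $\Psi(0)=0$. Since $|V|^{-1}\int_Vyy^\top dy=\frac5{72}I$, the term $K=0$ contributes $-\frac5{18}|k\cdot v|^2+O(\sigma^2|k|^4)$.

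Combining these estimates with (18), we obtain
$$\frac{\mathcal Q(\xi,\eta)}M=\frac{\mathcal E(\xi)}M-4\kappa+2\operatorname{Re}\frac{\eta^*B\xi}M=\Big(\frac16+O(\varepsilon)\Big)|k|^2 .$$
This is positive for large $\sigma$, uniformly in $M$ and $\Gamma$. ∎
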